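\documentclass[10pt]{amsproc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\luk}{\L u\-ka\-si\-e\-w\-icz}
\newcommand{\free}{{\bf F}}
\newcommand{\relint}{\mathsf{ri}\,}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sX}{\mathscr{X}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title[Strict coherence on exchangeable events]{Strict coherence on exchangeable infinite-valued events: universality and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

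\begin{abstract}
For a finite book on events of infinite-valued \luk\ logic, strict coherence is known to have a geometrical, a measure-theoretical and a logical characterization. We study these notions when the variables are judged to be infinitely exchangeable. We prove that there is one finite set of events in two variables whose books express every closed set of probability distributions on $[0,1]$, up to a fixed dilution by the point mass at $0$. Its rational books express exactly the effectively closed sets. Neither the second variable nor the dilution can be removed. For rational books on this set, exchangeable coherence and strict coherence are $\Pi^0_1$-complete, while extendability to a faithful exchangeable state is $\Pi^0_3$-complete. For a second finite set of events in two variables, membership in the relative interior of the exchangeably coherent books is $\Sigma^0_1$-complete.
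\end{abstract}

\maketitle

\section{Introduction and motivation.}\label{sec:intro}

De Finetti's account of probability rests on two ideas. The first is a betting game \cite{deF31}. A bookmaker posts a price $\beta(f)$ for each event $f$ in a finite set $\Phi$, and a gambler answers with real stakes $\sigma_f$. Once a valuation $w$ has settled the events, the bookmaker's {\em balance} is
$$
\sum_{f\in\Phi}\sigma_f\,(\beta(f)-w(f)).
$$
The {\em book} $\beta$ is {\em coherent} if no stakes make the balance negative under all valuations, and the coherent books are the restrictions of probabilities. The second idea is {\em exchangeability} \cite{deF37}. If the events concern an infinite sequence of individuals, and the prices do not depend on their names, then the bookmaker behaves as if he had a prior over independent, identically distributed trials. This is how finitely many bets come to say something about a statistical model.

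Shimony \cite{Shi} and Kemeny \cite{Kem} strengthened the first idea. A book is {\em strictly coherent} if no stakes make the balance nowhere positive and somewhere negative. This is the betting counterpart of Carnap's regularity, which forbids probability $0$ for possible events. In Carnap's inductive logic, regularity and symmetry in the individuals are imposed together \cite{Car,PV}.

Mundici \cite{Mun} carried de Finetti's game over to \luk\ logic. Here events are continuous piecewise linear functions with values in $[0,1]$, and probabilities are replaced by {\em states}. Strict coherence for such events was first studied by Flaminio, Hosni and Montagna \cite{FHM}. Flaminio \cite{Fla} then characterized it in three ways: by the relative interior of the polytope of coherent books, by extendability to a faithful state, and, for rational books, by a decidable condition on provability in \luk\ logic. The last of these was developed further by Flaminio and Ugolini \cite{FU}.

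None of these results involves exchangeability. In this paper we add it, in its simplest form. The variable $x_i$ is the degree to which the $i$-th individual has one gradual property, and the bookmaker accepts, at the price $\beta(f)$, bets on every renaming of $f$. If the property is yes-or-no, the books which remain coherent form the convex hull of a polynomial curve, so they can be recognized by Tarski's decision procedure. Gradual events and exchangeability are therefore decidable when taken separately. We show that together they have the greatest possible expressive power, even if no event mentions more than two individuals. Our results fall under three headings.
\vspace{.2cm}

\noindent{\em Measure-theoretical results}: there are a finite set $\Phi$ of events in two variables, an event $g$ in one variable and an integer $N$ with the following property. For every closed set $\sP$ of probability distributions on $[0,1]$, some book on $\Phi$ says about $g$ exactly this: its unknown distribution is
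$$
\tfrac1N P+\left(1-\tfrac1N\right)\delta_0\qquad\mbox{for some }P\in\sP.
$$
The set $\sP$ need not be convex or finite-dimensional. The rational books express precisely the effectively closed sets (Theorem \ref{thm:main}). As a consequence, extendability of a rational book on $\Phi$ to a faithful exchangeable state is $\Pi^0_3$-complete (Theorem \ref{thm:degrees}).
\vspace{.2cm}

\noindent{\em Logical results}: for rational books on the same $\Phi$, exchangeable coherence and strict coherence are $\Pi^0_1$-complete. Hence neither can be effectively translated into provability in a recursively axiomatized calculus (Corollary \ref{cor:logic}).
\vspace{.2cm}

\noindent{\em Geometrical results}: for another finite set of events in two variables, membership of a rational book in the relative interior of the exchangeably coherent ones is $\Sigma^0_1$-complete (Theorem \ref{thm:interior}). Rational books in the relative interior always yield computable upper probabilities for new events. Rational books with a faithful exchangeable extension need not (Corollary \ref{cor:upper}).
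\vspace{.2cm}

The closest earlier results known to us concern graph limits, that is, exchangeable binary relations. Cooper, Kr\'al' and Martins \cite{CKM} proved that every graphon occupies a fixed fraction of a graphon determined by finitely many subgraph densities. Our main theorem is modelled on theirs, and we borrow from it the ideas of reserving part of the space for auxiliary structure and of coding the target by one real number. Here there is no relation between individuals, only pairs are sampled, and an arbitrary closed class is forced in place of a single object. Hatami and Norine \cite{HN} used Hilbert's tenth problem to show that linear inequalities between subgraph densities are undecidable. We also use that problem, through rational series with polynomial coefficients as in \cite{SS}. For independent, identically distributed variables, Bellec and Fritz \cite{BF} give convergent bounds for the largest expectation of a bounded function, in a theorem which they trace to Lacker. Remark \ref{rem:ineq} shows that such bounds cannot be turned into an exact decision procedure.

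Section \ref{sec:prel} fixes the basic notions. Section \ref{sec:books} converts equations between measures into books, and Section \ref{sec:atomic} shows that these equations define all effectively closed sets of certain atomic measures. Section \ref{sec:univ} passes to arbitrary measures, and Section \ref{sec:degrees} contains the results on undecidability.

\section{Preliminaries.}\label{sec:prel}

We identify the free $n$-generated MV-algebra $\free_n$ with the algebra of continuous piecewise linear functions $[0,1]^n\to[0,1]$ having finitely many pieces, each with integer coefficients \cite[Theorem 9.1.5]{CDM}. An {\em event} is an element of $\free_\omega=\bigcup_n\free_n$. For instance, the {\em tent} on $[k/n,(k+1)/n]$ is the event
$$
\max\{0,\min\{2nx-2k,\;2k+2-2nx\}\},
$$
whose maximum is $1$. A {\em state} is a map $s$ from events to $[0,1]$ such that $s(1)=1$ and $s(f+f')=s(f)+s(f')$ whenever $f+f'\leq1$. It is {\em faithful} if $s(f)>0$ for all $f\neq0$. States are the integrals with respect to Borel probability measures on the cube \cite{Kro,Pan}, and the measure of a faithful state charges every nonempty open set \cite[Proposition 4.2]{Fla}.

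A {\em book} on a finite set $\Phi$ of events is a point of $\R^\Phi$. Prices outside $[0,1]$ are allowed for convenience, and are never coherent. A book on $\Phi\subseteq\free_n$ is coherent iff it extends to a state of $\free_n$, and these books form a rational polytope which can be computed from $\Phi$ \cite{Mun}.

A {\em law} is a Borel probability measure on $[0,1]$, and $\sM$ is the compact space of laws with the weak topology. We write $g_*\mu$ for the image of a measure $\mu$ under a map $g$. For a permutation $\tau$ of finitely many variables, $f^\tau$ is the corresponding renaming of $f$. A state $s$ of $\free_\omega$ is {\em exchangeable} if always $s(f^\tau)=s(f)$. By de Finetti's representation theorem \cite{deF37,HS}, the exchangeable states are the maps
$$
s_\pi=\int_\sM s_\mu\,{\rm d}\pi(\mu),\qquad\mbox{where}\quad s_\mu(f)=\int f\,{\rm d}\mu^{\otimes n}\quad(f\in\free_n)
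$$
and $\pi$ is a Borel probability measure on $\sM$, called the {\em prior}.

\begin{definition}
Let $\beta$ be a book on a finite set $\Phi$ of events. A {\em symmetric balance} is a function
$$
\sum_{f\in\Phi}\sum_{\tau\in S_n}\sigma_{f,\tau}\,(\beta(f)-f^\tau),
$$
where $\Phi\subseteq\free_n$ and the stakes $\sigma_{f,\tau}$ are real. The book is {\em exchangeably coherent} if no symmetric balance, for any $n$, is everywhere negative. It is {\em exchangeably strictly coherent} if no symmetric balance is nowhere positive and somewhere negative. We denote these two sets of books by $\sE_\Phi$ and $\sS_\Phi$, and we denote by $\sF_\Phi$ the set of books which extend to a faithful exchangeable state.
\end{definition}

\begin{prop}\label{prop:basic}
For every finite set $\Phi$ of events the following conditions hold:
\begin{enumerate}
\item $\sE_\Phi$ is the compact convex set of restrictions to $\Phi$ of exchangeable states;
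\item its relative interior satisfies $\relint\sE_\Phi\subseteq\sF_\Phi\subseteq\sS_\Phi\subseteq\sE_\Phi$;
\item the set of rational points is $\Sigma^0_1$ for $\relint\sE_\Phi$, is $\Pi^0_1$ for $\sE_\Phi$ and $\sS_\Phi$, and is $\Pi^0_3$ for $\sF_\Phi$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) An exchangeable extension of $\beta$ gives integral $0$ to every symmetric balance. Conversely, let $\beta\in\sE_\Phi$. For each large $n$, Mundici's theorem gives a state of $\free_n$ with value $\beta(f)$ at every $f^\tau$. Average it over $S_n$ and extend it to $\free_\omega$ by setting the other variables to $0$. Any cluster point of these states is an exchangeable extension of $\beta$.
\vspace{.2cm}

\noindent(2) Let $\lambda$ be Lebesgue measure. A book in $\relint\sE_\Phi$ is the restriction of $\varepsilon s_\lambda+(1-\varepsilon)s$ for some $\varepsilon>0$ and some exchangeable $s$, and this state is faithful. A faithful state gives negative integral to every nonzero continuous function which is nowhere positive, whence $\sF_\Phi\subseteq\sS_\Phi$. The last inclusion is clear.
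\vspace{.2cm}

\noindent(3) For given $n$ and rational $\beta$, the existence of a forbidden balance of either kind is a sentence about the ordered field of reals, and so is decidable. This settles $\sE_\Phi$ and $\sS_\Phi$.

For an event $e$ and a rational $q$, consider the statement
\begin{equation}\label{eq:ext}
\beta\mbox{ has an exchangeable extension $s$ with }s(e)\geq q.
\end{equation}
By the argument for (1), it holds iff for all $n$ with $\Phi\cup\{e\}\subseteq\free_n$ some state of $\free_n$ has value $\beta(f)$ at every $f^\tau$ and at least $q$ at every $e^\tau$. For each $n$ this is a rational linear program, so \eqref{eq:ext} is $\Pi^0_1$. Taking a countable mixture, we see that $\beta\in\sF_\Phi$ iff for every $e\neq0$ there is $q>0$ satisfying \eqref{eq:ext}. This is $\Pi^0_3$.

Finally, enumerate the rational books $s_\mu|_\Phi$, where $\mu$ is carried by finitely many rational points with rational weights. Their convex hull is dense in $\sE_\Phi$, and so has the same relative interior. Thus $\beta\in\relint\sE_\Phi$ iff finitely many of them span a polytope of dimension $\dim\sE_\Phi$ with $\beta$ in its relative interior.
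\end{proof}

\subsection{Effectively closed sets and Diophantine sets.}
The spaces $[0,1]$, $\{0,1\}^\N$, $[0,1]^\N$, $\sM$ and their finite products are computably compact metric spaces. A subset is {\em effectively open} if it is a computably enumerable (c.e.) union of basic open sets, and {\em effectively closed} if its complement is effectively open. We use the following standard facts, for which see \cite{GHR}.
\begin{itemize}
\item[(E1)] Computable maps between these spaces preserve effective closedness, under both images and preimages.
\item[(E2)] The inclusion of an effectively closed set in an effectively open set is semidecidable.
\item[(E3)] For a relatively open interval $I\subseteq[0,1]$ with rational endpoints, the map $P\mapsto P(I)$ is lower semicomputable on $\sM$, uniformly in $I$. The maps $\mu\mapsto s_\mu(f)$ and $\mu\mapsto g_*\mu$, for events $f\in\free_\omega$ and $g\in\free_1$, are computable.
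\end{itemize}
We also use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}: every c.e.\ subset of $\N^k$ is a projection of the set of zeros, in some $\N^r$, of a polynomial with integer coefficients.

\section{From equations between measures to books.}\label{sec:books}

Let $\sB$ be the space of finite signed Borel measures on $(0,1]$, with the total variation norm $|\nu|$. The {\em tail} of $\nu$ is the function $\bar\nu(t)=\nu((t,1])$ on $(0,1)$, extended by $0$ outside $(0,1)$. Taking tails identifies $\sB$ with the functions of bounded variation on $(0,1)$, modulo equality almost everywhere. We use the inner product underlying the classical Cram\'er distance:
\begin{equation}\label{eq:inner}
\langle\nu,\nu'\rangle=\int_0^1\bar\nu(t)\bar\nu'(t)\,{\rm d}t=\iint\min\{x,y\}\,{\rm d}\nu(x)\,{\rm d}\nu'(y),\qquad\|\nu\|^2=\langle\nu,\nu\rangle.
\end{equation}

A {\em linear term} in unknowns $\nu_1,\ldots,\nu_m\in\sB$ is a measure whose tail is a fixed rational linear combination of functions
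$$
1_{(a,b)}(t)\qquad\mbox{and}\qquad1_{(a,b)}(t)\,\bar\nu_i(ct+d),
$$
with $0\leq a<b\leq1$, $c>0$ and $d$ rational. Linear terms are affine maps which are continuous for $|\cdot|$ and for $\|\cdot\|$, and they are closed under composition. One example is $\delta_1$, whose tail is $1$. Another is the image $D_c\nu$ of $\nu$ under $x\mapsto x/c$, for rational $c\geq1$, whose tail is $\bar\nu(ct)$. A {\em quadratic functional} is a rational linear combination of inner products of linear terms.

The next proposition stores $m$ positive measures in one law and reads off quadratic functionals from bets. Some care is needed because events cannot be divided by integers, and because a book prices each event separately.

\begin{prop}\label{prop:compile}
Let $Q=(Q_1,\ldots,Q_r)$ be quadratic functionals in $m$ unknowns, and let $M\geq1$ be an integer. There are an integer $N\geq1$, tents $g_1,\ldots,g_m$, a finite $\Phi\subseteq\free_2$, rational affine maps $A:\R^\Phi\to\R^r$ and $B:\R^r\to\R^\Phi$ with $AB={\rm id}$, and an open set $U\supseteq B(\R^r)$, with the following properties. For a law $\mu$, let $\nu^\mu_i$ be the restriction of $N(g_i)_*\mu$ to $(0,1]$.
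\begin{itemize}
\item[(a)] For every prior $\pi$, $A(s_\pi|_\Phi)=\int Q(\nu^\mu)\,{\rm d}\pi(\mu)$.
\item[(b)] Let $\nu=(\nu_1,\ldots,\nu_m)$ be positive measures of mass at most $M$, and let $\beta\in U$ satisfy $A\beta=Q(\nu)$. Then there is a law $\mu$ with $\nu^\mu=\nu$ and $s_\mu|_\Phi=\beta$. If every $\nu_i$ has full support, so does $\mu$.
\end{itemize}
\end{prop}
\begin{proof}
Let the $g_i$ be the tents on $m$ equal subintervals of $[0,1/2]$, and let $V$ be the set where one of them is positive. Each $Q_j(\nu)-Q_j(0)$ is a rational combination of integrals
$$
\int_a^b\prod_{k=1}^p\bar\nu_{i_k}(c_kt+d_k)\,{\rm d}t,\qquad p\in\{1,2\}.
$$
Shrinking $(a,b)$, we may assume $c_ka+d_k\geq0$. By Fubini's theorem, the value of such an integral at $\nu^\mu$ is $N^p$ times the $\mu^{\otimes p}$-integral of
$$
\max\left\{0,\;\min\left\{b,\;\min_{k\leq p}\frac{g_{i_k}(x_k)-d_k}{c_k}\right\}-a\right\}.
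$$
This function is continuous, nonnegative and piecewise linear with rational coefficients, and it vanishes outside $V^p$. A suitable integer multiple $q$ of it has integer coefficients, and is then the finite sum of the events $\min\{1,\max\{0,q-i\}\}$, $i\in\N$. Hence there is an integer $C>0$ such that each $C(Q_j(\nu^\mu)-Q_j(0))$ is a sum of terms $\pm N^ps_\mu(e)$, where $e\in\free_p$ vanishes outside $V^p$. Neither $C$ nor these events depend on $N$.

Divide by $N$, and list $N$ times each event with $p=2$. We obtain pairwise disjoint index sets $E_j^\pm$ with
\begin{equation}\label{eq:sum}
\frac CN\left(Q_j(\nu^\mu)-Q_j(0)\right)=\sum_{l\in E_j^+}s_\mu(e_l)-\sum_{l\in E_j^-}s_\mu(e_l),\qquad e_l\in\free_{p_l}.
\end{equation}
Adding a null event if necessary, assume $E_j^+\neq\emptyset$. Put $b_l=(mM/N)^{p_l}$ and $b=\sum_lb_l$. There are $O(1)$ indices with $p_l=1$ and $O(N)$ with $p_l=2$, so $b=O(1/N)$. Fix $N$ so large that
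\begin{equation}\label{eq:mass}
mM/N+6b+10rb\leq1.
\end{equation}

Divide $[1/2,1]$ into equal intervals, with tents $h_l$, one for each index $l$, and $h'_1,\ldots,h'_r$. Regard these tents as functions of $x_1$. Let $\Phi$ consist of
$$
u_l=e_l+h_l\qquad\mbox{and}\qquad v_j^\pm=h'_j+\sum_{l\in E_j^\pm}h_l.
$$
These are events, since no two summands are positive at the same point. Define
$$
(A\beta)_j=Q_j(0)+\frac NC\Big(\sum_{l\in E_j^+}\beta(u_l)-\sum_{l\in E_j^-}\beta(u_l)-\beta(v_j^+)+\beta(v_j^-)\Big).
$$
By \eqref{eq:sum}, $A(s_\mu|_\Phi)=Q(\nu^\mu)$, which gives (a). Let $U$ be defined by $b_l<\beta(u_l)<3b_l$ and $3b<\beta(v_j^+)<5b$ for all $l,j$. Let $B\gamma$ give the price $2b_l$ to $u_l$, the price $4b$ to $v_j^+$, and to $v_j^-$ the unique price for which $AB\gamma=\gamma$.

For (b), pull back $\nu_i/(2N)$ along each of the two monotone branches of $g_i$. Together these give a measure $\mu_0$ on $V$ of mass at most $mM/N$. Thus $a_l=\int e_l\,{\rm d}\mu_0^{\otimes p_l}$ lies in $[0,b_l]$, and
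$$
\eta_l=\beta(u_l)-a_l\in(0,3b_l),\qquad\eta'_j=\beta(v_j^+)-\sum_{l\in E_j^+}\eta_l\in(0,5b).
$$
Add to $\mu_0$ the mass $2\eta_l$, spread uniformly on the interval of $h_l$, and the mass $2\eta'_j$, spread uniformly on that of $h'_j$. By \eqref{eq:mass} the total is at most $1$, and we put the rest at $0$. The resulting law satisfies $\nu^\mu=\nu$, and $s_\mu$ agrees with $\beta$ on all $u_l$ and $v_j^+$. It also agrees on the $v_j^-$, because $A(s_\mu|_\Phi)=Q(\nu)=A\beta$. The claim on supports holds because the intervals of the tents cover $[0,1]$.
\end{proof}

\begin{definition}
A {\em system} in finitely many unknowns from $\sB$ consists of:
\begin{itemize}
\item[(i)] finitely many {\em linear conditions} $L=0$ or $L\geq0$, where $L$ is a linear term and $\geq$ is the order of measures;
\item[(ii)] a finite sequence of {\em quadratic conditions} $Q_1=0,\ldots,Q_r=0$, where each quadratic functional $Q_j$ is nonnegative on the tuples satisfying the linear conditions and $Q_1=\ldots=Q_{j-1}=0$.
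\end{itemize}
A subset of $\sB^k$ is {\em definable} if it is the projection, to $k$ of the unknowns, of the solution set of a system in which the other unknowns remain bounded for $|\cdot|$ whenever these $k$ do.
\end{definition}

Systems can be concatenated. We may therefore use definable relations as conditions in later systems, and discard unknowns which are bounded in terms of the remaining ones.

\begin{example}\label{ex:derham}
For rational $p\in(0,1)$, consider the equations of de Rham type
$$
\bar\nu(t/2)=1-p+p\,\bar\nu(t),\qquad\bar\nu((1+t)/2)=(1-p)\,\bar\nu(t)\qquad(0<t<1).
$$
They are satisfied by the law $\lambda_p$ of a number whose binary digits are independent and equal to $0$ with probability $p$. There is no other solution in $\sB$: the essential supremum of the absolute difference of two tails is at most $\max\{p,1-p\}$ times itself. The laws $\lambda_{1/2}$ and $\lambda_{1/3}$ have full support, and they are mutually singular by the law of large numbers. Consequently, for $L\in\sB$,
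\begin{equation}\label{eq:singular}
L\geq0\quad\mbox{iff}\quad L+\lambda_{1/2}\geq0\mbox{ and }L+\lambda_{1/3}\geq0.
\end{equation}
This will allow us to impose positivity without losing faithfulness.\hfill$\Box$
\end{example}

\begin{prop}\label{prop:books}
Let $S$ be a definable set of pairs $(\theta\delta_1,\nu)$ with $\theta\in[0,1]$, $\nu\geq0$ and $|\nu|\leq1$. There are a finite $\Phi\subseteq\free_2$, a tent $g$, an integer $N$ and books $\beta_\theta$ on $\Phi$, whose prices are rational polynomials in $\theta$ of degree at most $2$, with the following properties. Let $\nu^\mu$ be the restriction of $Ng_*\mu$ to $(0,1]$.
\begin{enumerate}
\item If $s_\pi$ extends $\beta_\theta$, then $(\theta\delta_1,\nu^\mu)\in S$ for $\pi$-almost every $\mu$.
\item If $(\theta\delta_1,\nu)\in S$, there is a law $\mu$ such that $\nu^\mu=\nu$ and $s_\mu$ extends $\beta_\theta$. If $\nu$ has full support, so does $\mu$.
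\end{enumerate}
\end{prop}
\begin{proof}
Take a system defining $S$, with quadratic conditions $Q_1,\ldots,Q_r$. We rewrite it with positive unknowns. Replace each unknown other than $\nu$ by a difference of two positive unknowns. Add two unknowns subject to the equations for $\lambda_{1/2}$ and $\lambda_{1/3}$. Replace each condition $L\geq0$ by $L+\lambda_{1/2}=\nu'$ and $L+\lambda_{1/3}=\nu''$, with new positive unknowns $\nu',\nu''$. By \eqref{eq:singular} this does not change its meaning.

Let $Q_0$ be the sum of $\|L\|^2$ over all the resulting equations $L=0$, and let $\Theta$ be the term replacing the first coordinate of $S$. Every solution of the original system gives a positive solution of the new one, if we write each signed unknown $\xi$ as $(\xi^++\lambda_{1/2})-(\xi^-+\lambda_{1/2})$. In this solution every unknown other than $\nu$ has full support. Since $S$ is bounded, all these solutions have masses bounded by some $M$.

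Apply Proposition \ref{prop:compile} to $M$ and $(Q_0,\ldots,Q_r,\langle\Theta,\delta_1\rangle,\langle\Theta,\Theta\rangle)$. Let $g$ be the tent belonging to $\nu$, and put
$$
\beta_\theta=B(0,\ldots,0,\theta,\theta^2).
$$
Then (2) follows from (b). If $s_\pi$ extends $\beta_\theta$, then by (a) each of $Q_0,\ldots,Q_r$ has $\pi$-mean $0$. Since $Q_0\geq0$, the linear conditions hold almost surely. Hence $Q_1\geq0$, and so $Q_1=0$, almost surely, and the same follows in turn for $Q_2,\ldots,Q_r$. Thus almost surely $(\Theta,\nu^\mu)\in S$, with $\Theta=\theta_\mu\delta_1$ for some number $\theta_\mu$. The last two functionals show that $\theta_\mu$ has mean $\theta$ and variance $0$.
\end{proof}

\section{Effectively closed sets of atomic measures.}\label{sec:atomic}

Let $S$ be a finite, possibly empty, set of primes. For $a\in\N^S$ put $|a|=\sum_pa_p$ and $n(a)=\prod_pp^{a_p}$. We store an array $x\in[0,1]^{\N^S}$ in the measure
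$$
[x]_S=\sum_{a\in\N^S}2^{-|a|}x_a\,\delta_{1/n(a)}.
$$
The atoms are distinct by unique factorization. Let $\omega_S$ be the measure storing the constant array $1$. Then the measures $[x]_S$ are exactly those between $0$ and $\omega_S$. For $S=\emptyset$, an array is a number $x$ and $[x]_S=x\delta_1$. For a rational polynomial $F$ in the variables $a_p$, $p\in S$, put
$$
T^S_F=\sum_{a\in\N^S}2^{-|a|}F(a)\,D_{n(a)}.
$$

\begin{lem}\label{lem:operators}
The operator $T^S_F$ is bounded on $\sB$ and its graph is definable.
\end{lem}
\begin{proof}
Since $D_p$ is an isometry for $|\cdot|$, the operator $R_p=(I-D_p/2)^{-1}$ is bounded. Its graph is defined by the equation $\nu'=\nu+D_p\nu'/2$. Moreover
$$
R_p^{d+1}=\sum_{j\geq0}\binom{j+d}{d}2^{-j}D_p^j.
$$
The products $\prod_p\binom{a_p+d_p}{d_p}$ span the rational polynomials. So $T^S_F$ is a rational combination of finitely many products of the $R_p$.
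\end{proof}

\begin{lem}\label{lem:ce}
Let $S_1,\ldots,S_k$ be pairwise disjoint finite sets of primes, and let $\mathscr{C}$ be a c.e.\ set of inequalities
$$
c_0+c_1x^1_{a^1}+\ldots+c_kx^k_{a^k}\geq0\qquad(c_l\in\mathbb{Z},\ a^l\in\N^{S_l}).
$$
The tuples $([x^1]_{S_1},\ldots,[x^k]_{S_k})$, where the arrays $x^l$ have entries in $[0,1]$ and satisfy $\mathscr{C}$, form a definable set.
\end{lem}
\begin{proof}
Write each $c_l$ as a difference of two natural numbers, and take a Diophantine definition of $\mathscr{C}$. Index its variables other than $a^1,\ldots,a^k$ by a set $S'$ of new primes, and let $S=S_1\cup\ldots\cup S_k\cup S'$. We obtain integer linear forms $c_l(a')$ in $a'\in\N^{S'}$ and an integer polynomial $\Delta(a)$ in $a=(a^1,\ldots,a^k,a')\in\N^S$. The members of $\mathscr{C}$ are exactly the inequalities determined by the zeros of $\Delta$. Put
$$
F=c_0+\Delta^2\,(c_0^2+\ldots+c_k^2).
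$$
By Lemma \ref{lem:operators} we may impose the conditions $0\leq\nu_l\leq T_1^{S_l}\delta_1=\omega_{S_l}$ and
$$
T^S_F\delta_1+\sum_{l=1}^kT^{S\setminus S_l}_{c_l}\nu_l\geq0.
$$
The former say that $\nu_l=[x^l]_{S_l}$ for arrays with entries in $[0,1]$. The measure in the latter is then carried by the points $1/n(a)$, $a\in\N^S$, and its mass at $1/n(a)$ is
$$
2^{-|a|}\Big(F(a)+\sum_{l=1}^kc_l(a')\,x^l_{a^l}\Big).
$$
If $\Delta(a)\neq0$ this is automatically nonnegative, because $c^2\geq|c|$ for integers $c$. If $\Delta(a)=0$, its nonnegativity is the corresponding member of $\mathscr{C}$.
\end{proof}

From now on let $\Lambda=\{2^{-i}3^{-j}\mid i,j\in\N\}$, $\omega=\omega_{\{2,3\}}$ and
$$
\sX=\{\sigma\in\sB\mid0\leq\sigma\leq\omega\}.
$$
We identify $\sX$ with the computably compact space $[0,1]^{\N^2}$.

\begin{prop}\label{prop:atomic}
If $K\subseteq[0,1]\times\sX$ is effectively closed, then $\{(\theta\delta_1,\sigma)\mid(\theta,\sigma)\in K\}$ is definable. In particular, $\{\sigma\}$ is definable for every computable $\sigma\in\sX$.
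\end{prop}
\begin{proof}
We first show that, for a {\em convex} effectively closed $C\subseteq[0,1]^2\times\sX$, the set of triples $(\tau\delta_1,\theta\delta_1,\sigma)$ with $(\tau,\theta,\sigma)\in C$ is definable. Consider the affine inequalities with integer coefficients, in finitely many coordinates, which hold strictly on $C$. They form a c.e.\ set by (E2). By the separation theorem, their weak forms define $C$.

Introduce two further arrays $y,y'$, stored with the primes $5$ and $7$. Index them, through a computable coding, by the finite words $w$ whose letters are the coordinates of $[0,1]^2\times\sX$. For all words $w$ and coordinates $\xi$ require
$$
y_w=y'_w,\qquad(|w|+1)\,y_{w\xi}=|w|\,y'_w+\xi.
$$
These conditions say that $y_w=y'_w$ is the average of the coordinates listed in $w$, whenever $w$ is nonempty. Each of our inequalities can now be written as $c+|w|\,y_w-|w'|\,y'_{w'}\geq0$. Every requirement involves at most one entry from each of the five arrays $\tau,\theta,\sigma,y,y'$. So Lemma \ref{lem:ce} applies.

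We remove convexity by the usual lifting to a paraboloid. For $v=(\theta,\sigma)$ and $v'=(\theta',\sigma')$ put
$$
v\cdot v'=(\theta\theta'+\langle\sigma,\sigma'\rangle)/17.
$$
This inner product is computable on $[0,1]\times\sX$, and $v\cdot v\leq1$ there because $|\omega|=4$. By compactness its metric $d$ induces the given topology. Fix a dense computable sequence $(w_i)$. By (E2), the pairs $(i,q)$ with $q$ rational and $d(v,w_i)^2>q$ for all $v\in K$ form a c.e.\ set. Let $C$ consist of the $(\tau,v)$ such that
$$
\tau-2\,v\cdot w_i+w_i\cdot w_i\geq q
$$
for all these pairs. It is convex and effectively closed.

The left side equals $\tau-v\cdot v+d(v,w_i)^2$. Since all negative $q$ occur and the $w_i$ are dense, $\tau\geq v\cdot v$ on $C$. Hence $\tau-v\cdot v=0$ may be added as a quadratic condition. When it holds, $(\tau,v)\in C$ iff $d(v,w_i)\geq d(K,w_i)$ for all $i$, that is, iff $v\in K$.
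\end{proof}

As a first application we can prescribe the support of a measure which need not be atomic.

\begin{lem}\label{lem:support}
If $F\subseteq[0,1/2]$ is effectively closed, then the positive measures in $\sB$ carried by $F$ form a definable set.
\end{lem}
\begin{proof}
Impose the linear conditions that $\nu\geq0$ and that $\bar\nu$ vanish on $(1/2,1)$. It remains to express $\nu(O)=0$, where $O=(0,1)\setminus F$.

Let $\nu_1$ be the linear term with tail $\bar\nu(2t-1)$, and let $\nu_2=R_2\nu_1$, with $R_2$ as in Lemma \ref{lem:operators}. Put $\iota_j(x)=2^{-j-1}(1+x)$. On the open interval $J_j=(2^{-j-1},2^{-j})$, the measure $\nu_2$ coincides with $2^{-j}(\iota_j)_*\nu$.

Enumerate the triples $l_k<m_k<r_k$ in $\Lambda$, $k\geq1$, for which $[l_k,r_k]$ lies in some $\iota_j(O)$. For each $x\in O$, some $\iota_j(x)$ lies in some $(l_k,r_k)$. Indeed, the numbers $2^u3^{-i}$ with $u\in\mathbb{Z}$ and $i\in\N$ are dense in $(0,\infty)$. Choose three of them around $1+x$ and close to it, and multiply them by $2^{-j-1}$ with $j$ large.

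Let $\varphi_k$ vanish outside $(l_k,r_k)$, equal $1$ at $m_k$, and be linear on $[l_k,m_k]$ and $[m_k,r_k]$. Its derivative is the tail of a measure $\sigma_k^+-\sigma_k^-$, where $\sigma^\pm_k\geq0$ are carried by the three nodes and have rational weights. Compute rationals $\varepsilon_k>0$ with $\varepsilon_k\sigma_k^\pm\leq2^{-k}\omega$. Then $\sigma^\pm=\sum_k\varepsilon_k\sigma_k^\pm$ are computable points of $\sX$, so Proposition \ref{prop:atomic} makes them available. By Fubini's theorem,
$$
\langle\nu_2,\sigma^+-\sigma^-\rangle=\sum_k\varepsilon_k\int\varphi_k\,{\rm d}\nu_2.
$$
This is nonnegative, and it vanishes iff $\nu(O)=0$. We add its vanishing as a quadratic condition.
\end{proof}

\section{A universal set of events in two variables.}\label{sec:univ}

To apply Proposition \ref{prop:atomic} to an arbitrary law $P$, we must copy infinitely many values of its tail into the masses of atoms. The obstacle is that, on a sequence of intervals shrinking to $0$, our kernels give the product of the mass and the first moment of a measure, and this product has no sign. We will subtract two differently scaled copies of $P$ in such a way that, on each interval, the first moment of the difference is a known multiple of its mass. The product then becomes a square.

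\begin{thm}\label{thm:definable}
If $R\subseteq[0,1]\times\sM$ is effectively closed, then the set of pairs $(\theta\delta_1,P|_{(0,1]})$ with $(\theta,P)\in R$ is definable.
\end{thm}
\begin{proof}
Define rationals $\rho_i\in[2,3)$ by $\rho_1=2$ and $\rho_{i+1}=r_i\rho_i$, where $r_i=4/3$ if $\rho_i<9/4$ and $r_i=8/9$ otherwise. Modulo $\log(3/2)$, the numbers $\log\rho_i$ are an orbit of the irrational rotation by $\log(4/3)$. Therefore the rationals
$$
z_i=\frac{3-\rho_i}{\rho_i-1}\qquad(i\geq1)
$$
are pairwise distinct and dense in $[0,1]$. The affine maps
$$
\alpha_i(x)=\frac{12^{-i}}6\,\rho_i\,(x+1),\qquad\gamma_i(x)=\frac{12^{-i}}6\,(x+3)
$$
send $[0,1]$ into the interval $K_i=[12^{-i}/3,12^{-i}]$. They agree at $z_i$, and we put $u_i=\alpha_i(z_i)=\gamma_i(z_i)$. We build the system in four steps.
\vspace{.2cm}

\noindent{\em Step 1: copies.} Let $\nu$ be an unknown. The linear term with tail
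$$
1_{(0,\alpha_1(0))}(t)+\bar\nu(\alpha_1^{-1}(t))
$$
is $(1-\nu((0,1]))\,\delta_{\alpha_1(0)}+(\alpha_1)_*\nu$. Require it to be positive. This says that $\nu=P|_{(0,1]}$ for a unique law $P$, and then the term is $(\alpha_1)_*P$. Likewise $(\gamma_1)_*P$ is a linear term in $\nu$. We next force two unknowns to take the values
$$
\nu_\gamma=\sum_{i\geq1}16^{-i}(\gamma_i)_*P,\qquad\nu_\alpha=\sum_{i\geq1}16^{-i}\rho_i^{-1}(\alpha_i)_*P.
$$
The first is the unique solution of $16\nu_\gamma=(\gamma_1)_*P+D_{12}\nu_\gamma$.

For the second, let $F'$ consist of $0$ and the $K_i$ with $r_i=4/3$, and let $F''$ consist of $0$ and the remaining $K_i$. By Lemma \ref{lem:support} we may require $\nu_\alpha=\nu'+\nu''$, with $\nu',\nu''$ positive and carried by $F',F''$ respectively. Add the equation
$$
16\,\nu_\alpha=\tfrac12(\alpha_1)_*P+\tfrac34D_9\nu'+\tfrac98D_{27/2}\nu''.
$$
The intended value satisfies these conditions, because $\alpha_{i+1}=(r_i/12)\alpha_i$. In any solution $\nu'$ and $\nu''$ are the restrictions of $\nu_\alpha$ to $F'$ and $F''$. Hence $\nu_\alpha$ is the fixed point of a contraction of $\sB$ of ratio at most $9/128$, and is unique.
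\vspace{.2cm}

\noindent{\em Step 2: cuts.} Let $F^-$ consist of $0$ and the intervals $K_i\cap[0,u_i]$, and let $F^+$ consist of $0$ and the intervals $K_i\cap[u_i,1]$. Using Lemma \ref{lem:support} again, require
$$
\nu_\alpha=\nu_\alpha^-+\nu_\alpha^+,\qquad\nu_\gamma=\nu_\gamma^-+\nu_\gamma^+,
$$
where the summands are positive and carried by $F^-$ or $F^+$, according to their superscript. The only freedom is in the division of the atoms at the points $u_i$. Thus, on $K_i$,
\begin{align*}
\nu_\alpha^+&=16^{-i}\rho_i^{-1}\,(\alpha_i)_*\left(P|_{(z_i,1]}+a_i\delta_{z_i}\right),\\
\nu_\gamma^+&=16^{-i}\,(\gamma_i)_*\left(P|_{(z_i,1]}+c_i\delta_{z_i}\right),
\end{align*}
with arbitrary $a_i,c_i\in[0,P(\{z_i\})]$. The slope of $\alpha_i$ is $\rho_i$ times that of $\gamma_i$. Therefore, whatever $a_i$ and $c_i$ are,
\begin{equation}\label{eq:moment}
\int_{K_i}(t-u_i)\,{\rm d}\nu_\alpha^+=\frac{16^{-i}12^{-i}}6\int_{(z_i,1]}(x-z_i)\,{\rm d}P=\int_{K_i}(t-u_i)\,{\rm d}\nu_\gamma^+.
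\end{equation}

\noindent{\em Step 3: atomic codes.} Let $\kappa_i$ be the probability measure on the two endpoints of $K_i$ with mean $u_i$. For $y=(y_i)_{i\geq1}$ with entries in $[0,1]$, put
$$
\sigma(y)=\sum_{i\geq1}16^{-i}(1-\rho_i^{-1})\,y_i\,\kappa_i.
$$
The measure $\omega$ gives the endpoints of $K_i$ the masses $2^{-3i-1}$ and $2^{-3i}$, both at least $16^{-i}$. So $y\mapsto\sigma(y)$ is a computable map into $\sX$. Let $K$ be the set of pairs $(\theta,\sigma(y))$ for which there is a law $P'$ with $(\theta,P')\in R$ and
\begin{equation}\label{eq:code}
P'((z_i,1])\leq y_i\leq P'([z_i,1])\qquad\mbox{for all }i.
\end{equation}
By (E3) and (E1), $K$ is effectively closed. Using Proposition \ref{prop:atomic}, introduce unknowns $\theta\delta_1$ and $\sigma=\sigma(y)$ subject to $(\theta,\sigma)\in K$.
\vspace{.2cm}

\noindent{\em Step 4: comparison.} Put $\xi=\nu_\gamma^+-\nu_\alpha^+-\sigma$. This measure is carried by $\bigcup_iK_i$. By \eqref{eq:moment} and the choice of $\kappa_i$,
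$$
\int_{K_i}t\,{\rm d}\xi=u_i\,\xi(K_i).
$$
Consider the kernel
$$
k(x,x')=\min\{4x,12x'\}-\min\{3x,12x'\}-\min\{4x,x'\}+\min\{3x,x'\}.
$$
It equals $x$ when $1/3\leq x'/x\leq3$, and it vanishes when $x'/x\leq1/4$ or $x'/x\geq4$. Hence it equals $x$ on each $K_i\times K_i$, and vanishes on $K_i\times K_j$ for $i\neq j$. It follows that
$$
Q=\iint k\,{\rm d}\xi\,{\rm d}\xi=\sum_{i\geq1}u_i\,\xi(K_i)^2\geq0.
$$
By \eqref{eq:inner}, the integral of $\min\{ax,bx'\}$ is $ab\,\langle D_b\xi,D_a\xi\rangle$, so $Q$ is a quadratic functional. We add $Q=0$ as the last condition. It says that
\begin{equation}\label{eq:test}
(1-\rho_i^{-1})\big(y_i-P((z_i,1])\big)=c_i-\rho_i^{-1}a_i\qquad\mbox{for all }i.
\end{equation}

All unknowns of this system are bounded. If $(\theta,P)\in R$, we obtain a solution by taking $P'=P$, $y_i=P((z_i,1])$ and $a_i=c_i=0$. Conversely, take any solution, and let $P'$ be as in Step 3. Since $1-\rho_i^{-1}\geq1/2$, conditions \eqref{eq:code} and \eqref{eq:test} give
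$$
\big|P((z_i,1])-P'((z_i,1])\big|\leq2P(\{z_i\})+P'(\{z_i\}).
$$
The right side tends to $0$, because the $z_i$ are distinct. Every point of $(0,1)$ is the limit of a subsequence of $(z_i)$. So the tails of $P$ and $P'$ agree at all common points of continuity. Thus $P=P'$ and $(\theta,P)\in R$.
\end{proof}

\begin{definition}\label{def:express}
Fix $g\in\free_1$ and an integer $N\geq1$. A law $\mu$ {\em displays} a law $P$ if
$$
g_*\mu=\tfrac1NP+\left(1-\tfrac1N\right)\delta_0.
$$
A book $\beta$ {\em expresses} a set $\sP\subseteq\sM$ if the following conditions hold:
\begin{itemize}
\item[(i)] whenever $s_\pi$ extends $\beta$, $\pi$-almost every $\mu$ displays a member of $\sP$;
\item[(ii)] every $P\in\sP$ is displayed by a law $\mu$ such that $s_\mu$ extends $\beta$.
\end{itemize}
\end{definition}

We can now prove the main result of the paper.

\begin{thm}\label{thm:main}
There are a finite set $\Phi\subseteq\free_2$, a tent $g$, an integer $N$ and books $\beta_\theta$ on $\Phi$, whose prices are rational polynomials in $\theta\in[0,1]$ of degree at most $2$, such that:
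\begin{enumerate}
\item every closed set $\sP\subseteq\sM$ is expressed by some $\beta_\theta$;
\item a set $\sP\subseteq\sM$ is expressed by a rational book on $\Phi$ iff it is effectively closed. In that case a rational $\theta$ such that $\beta_\theta$ expresses $\sP$ can be computed from an index of $\sP$;
\item for the books $\beta_\theta$ in (1) and (2), the law $\mu$ in Definition \ref{def:express} (ii) can be chosen with $s_\mu$ faithful whenever $P$ has full support.
\end{enumerate}
\end{thm}
\begin{proof}
Let $O_0,O_1,\ldots$ be the basic open subsets of $\sM$, and let $\sP_0,\sP_1,\ldots$ be the standard enumeration of its effectively closed subsets. Let $R$ be the union of
$$
(\{0\}\times\sM)\cup\bigcup_{e\in\N}\left(\left\{\tfrac1{e+3}\right\}\times\sP_e\right)
$$
and
$$
\Big\{\Big(\tfrac12+\sum_{i\in\N}w_i3^{-i-1},\,P\Big)\;\Big|\;w\in\{0,1\}^\N,\ P\notin O_i\mbox{ whenever }w_i=1\Big\}.
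$$
The first set is effectively closed because the $\sP_e$ are so uniformly in $e$, and the second by (E1). Distinct sequences $w$ give distinct first coordinates, all at least $1/2$. Thus every closed subset of $\sM$ is a section $R_\theta=\{P\mid(\theta,P)\in R\}$, and $R_{1/(e+3)}=\sP_e$.

Apply Theorem \ref{thm:definable} and Proposition \ref{prop:books}. A law $\mu$ displays $P$ iff $\nu^\mu=P|_{(0,1]}$, so $\beta_\theta$ expresses $R_\theta$. Moreover $s_\mu$ is faithful when $\mu$ has full support.

It remains to prove the necessity in (2). If a rational book $\beta$ expresses $\sP$, then by (ii), and by (i) applied to point priors,
\begin{equation}\label{eq:projection}
\sP=\{P\mid\mbox{some law $\mu$ displays $P$ and satisfies }s_\mu|_\Phi=\beta\}.
\end{equation}
This set is effectively closed by (E1) and (E3).
\end{proof}

\begin{remark}
Theorem \ref{thm:main} is sharp in three respects. First, by \eqref{eq:projection} and compactness, a book can only express a closed set.

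Second, one variable does not suffice. By Carath\'eodory's theorem, a coherent book on a finite subset of $\free_1$ extends to $s_\mu$ for a finitely supported $\mu$. So it cannot express the singleton of Lebesgue measure.

Third, one cannot take $N=1$, whatever the number of variables. Suppose a book expresses $\{\delta_t\mid t\in C\}$ with $N=1$. For all but finitely many $t$, the set $g^{-1}(t)$ is finite and of bounded size. Then \eqref{eq:projection} and the Tarski--Seidenberg theorem show that $C$ is semialgebraic. So $C$ cannot be the Cantor set.
\end{remark}

\section{Strict coherence, faithful states and undecidability.}\label{sec:degrees}

We now show that all the bounds of Proposition \ref{prop:basic} (3) are attained. Completeness is understood with respect to computable many-one reductions.

\begin{thm}\label{thm:degrees}
Let $\Phi$ be as in Theorem \ref{thm:main}. The sets of rational books in $\sE_\Phi$ and in $\sS_\Phi$ are $\Pi^0_1$-complete, and the set of rational books in $\sF_\Phi$ is $\Pi^0_3$-complete.
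\end{thm}
\begin{proof}
Only hardness has to be proved. Given a Turing machine, let $\sP$ be empty if it halts and equal to $\sM$ otherwise. This set is effectively closed, uniformly in the machine, so we can compute a rational book $\beta_\theta$ expressing it. If the machine halts, then $\beta_\theta\notin\sE_\Phi$. Otherwise $\beta_\theta\in\sF_\Phi\subseteq\sS_\Phi$, by Theorem \ref{thm:main} (3). This proves the first claim.

Let $X\subseteq\N$ be $\Pi^0_3$. Since finiteness of c.e.\ sets is $\Sigma^0_2$-complete \cite{Soa}, there are uniformly c.e.\ sets $W_{n,j}$ such that $n\in X$ iff $W_{n,j}$ is finite for all $j$. With $J_j=(2^{-j-1},2^{-j})$, let
$$
\sP^{(n)}=\{P\in\sM\mid k\,P(J_j)\leq1\mbox{ whenever $W_{n,j}$ has at least $k$ elements}\}.
$$
By (E3) these sets are uniformly effectively closed. Compute from $n$ a rational book $\beta_\theta$ expressing $\sP^{(n)}$.

If $n\in X$, spread a sufficiently small positive mass uniformly on each $J_j$ and put the rest at $0$. This gives a member of $\sP^{(n)}$ with full support, so $\beta_\theta\in\sF_\Phi$. If some $W_{n,j}$ is infinite, then every member of $\sP^{(n)}$ vanishes on $J_j$. Let $h$ be the tent on the closure of $J_j$. The event $h\circ g$ is nonzero, and every exchangeable extension of $\beta_\theta$ gives it the value $0$. So $\beta_\theta\notin\sF_\Phi$.
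\end{proof}

In particular, for this $\Phi$ the sets $\relint\sE_\Phi$, $\sF_\Phi$ and $\sS_\Phi$ are pairwise distinct, and membership in $\sF_\Phi$ cannot be decided even with oracles for the other two. Without exchangeability the three corresponding sets coincide \cite[Theorems 3.4 and 4.8]{Fla}. The logical characterization \cite[Theorem 5.5]{Fla} has no counterpart either.

\begin{cor}\label{cor:logic}
Let $\Phi$ be as in Theorem \ref{thm:main}, and let $\mathscr{Y}$ be one of $\sE_\Phi$, $\sS_\Phi$, $\sF_\Phi$. There are no recursively axiomatized calculus and computable map $\beta\mapsto\Pi_\beta$ from rational books to its formulas such that $\beta\in\mathscr{Y}$ iff $\Pi_\beta$ is provable. Nor can membership in $\mathscr{Y}$ be decided by an algorithm which tests deducibility between formulas of \luk\ logic.
\end{cor}
\begin{proof}
The rational points of $\mathscr{Y}$ do not form a c.e.\ set, and deducibility between \luk\ formulas is decidable \cite{CDM}.
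\end{proof}

The relative interior requires a different construction. The books $\beta_\theta$ force a nonnegative functional to vanish, and so they are never interior points. We use instead equations whose approximate solutions are close to exact ones.

\begin{thm}\label{thm:interior}
There is a finite $\Psi\subseteq\free_2$ such that the set of rational books in $\relint\sE_\Psi$ is $\Sigma^0_1$-complete.
\end{thm}
\begin{proof}
Let $X$ be a $\Sigma^0_1$-complete set of positive integers. Take an integer polynomial $\Delta(a_1,\ldots,a_r)$ such that $m\in X$ iff $\Delta$ has a zero in $\N^r$ with $a_1=m$. For $z\in\R^2$ put
$$
F_z(a)=(a_1+1)^2(1-2a_1z_1+a_1^2z_2)+\Delta(a)^2-1,
$$
and write $F_z=F^0+z_1F^1+z_2F^2$. Let $z^m=(1/m,1/m^2)$. At $z=z^m$ the first summand is $((a_1+1)(m-a_1)/m)^2$. This is $0$ if $a_1=m$ and at least $1$ otherwise. Hence
\begin{equation}\label{eq:sign}
F_{z^m}\geq0\mbox{ on }\N^r\quad\mbox{iff}\quad m\notin X.
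\end{equation}

For $k=1,\ldots,r$, let $C_k\nu$ be the linear term with tail $\bar\nu((r+1)t-k)$. The operator $C_k$ has norm at most $2$ for $|\cdot|$ and at most $1$ for $\|\cdot\|$. So $(I-C_k/4)^{-1}$ is bounded for both norms. As in Lemma \ref{lem:operators}, for a rational polynomial $F$ the operator
$$
T_F=\sum_{a\in\N^r}4^{-|a|}F(a)\,C_1^{a_1}\cdots C_r^{a_r}
$$
is a rational combination of ordered products of these inverses. Let $h$ be $1$ on the first half of $(0,1/(r+1))$, $-1$ on its second half, and $0$ elsewhere. Write $h\nu$ for the linear term with tail $h\bar\nu$, and put
$$
G_z=(T_{F^0}+z_1T_{F^1}+z_2T_{F^2})(h\delta_1),\qquad\varphi_z(x)=\int_0^x\bar G_z(t)\,{\rm d}t.
$$
The tail of $C_1^{a_1}\cdots C_r^{a_r}(h\delta_1)$ is a rescaled copy of $h$. It lives on the interval of numbers whose expansion in base $r+1$ begins with $a_1$ digits $1$, \ldots, $a_r$ digits $r$, and then a $0$. These intervals have disjoint interiors. Thus $\varphi_z$ has the sign of $F_z(a)$ inside the interval of $a$, and vanishes elsewhere. In particular $\varphi_z(1)=0$. Note also that $\langle\eta,G_z\rangle=\int\varphi_z\,{\rm d}\eta$ for all $\eta\in\sB$.

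Take positive unknowns $\zeta_1,\zeta_2,\eta$, and consider the expression
$$
G^*=T_{F^0}(h\delta_1)+T_{F^1}(h\zeta_1)+T_{F^2}(h\zeta_2).
$$
Working from the inside out, replace each application of some $(I-C_k/4)^{-1}$ to a term $L$ by a new signed unknown $\nu$, written as a difference of positive ones. Call $\nu-C_k\nu/4-L$ its {\em residual}. Let $G$ be the resulting linear term, and let $E$ be the sum of $\|\cdot\|^2$ over all residuals. Each $\nu$ is $(I-C_k/4)^{-1}$ applied to the sum of $L$ and the residual. So $\|G-G^*\|^2$ is at most a constant times $E$. Hence there is an integer $\kappa\geq1$ such that, for all values of the unknowns and all $z$,
\begin{equation}\label{eq:stable}
\|G-G_z\|^2\leq4\kappa\left(E+\|\zeta_1-z_1\delta_1\|^2+\|\zeta_2-z_2\delta_1\|^2\right).
\end{equation}

Consider the quadratic functionals $Y_l=\langle\zeta_l,\delta_1\rangle$, for $l=1,2$, and
$$
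Q=\kappa\left(E+\|\zeta_1\|^2+\|\zeta_2\|^2\right)+\|\eta\|^2+\langle\eta,G\rangle.
$$
Given $z\in[0,2]^2$ and $\eta\geq0$ of mass at most $1$, put $\zeta_l=z_l\delta_1$ and make all residuals vanish. The resulting tuples can be taken with masses bounded by a constant $M$, and they give
\begin{equation}\label{eq:values}
(Y_1,Y_2,Q)=\Big(z_1,\;z_2,\;\kappa\,z\cdot z+\|\eta\|^2+\int\varphi_z\,{\rm d}\eta\Big).
\end{equation}
Let $\Psi,A,B,U$ be given by Proposition \ref{prop:compile} for $(Y_1,Y_2,Q)$ and $M$. Put $\gamma_m=(z^m,\kappa\,z^m\cdot z^m)$. We claim that the rational book $B\gamma_m$ lies in $\relint\sE_\Psi$ iff $m\in X$.
\vspace{.2cm}

Suppose $m\notin X$, and let $z=z^m$. By \eqref{eq:sign}, $\varphi_z\geq0$. By \eqref{eq:stable}, for all positive values of the unknowns,
\begin{align*}
Q-2\kappa\,z\cdot Y+\kappa\,z\cdot z
&\geq\tfrac14\|G-G_z\|^2+\|\eta\|^2+\langle\eta,G-G_z\rangle+\langle\eta,G_z\rangle\\
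&=\left\|\eta+\tfrac12(G-G_z)\right\|^2+\int\varphi_z\,{\rm d}\eta\;\geq\;0.
\end{align*}
Composing the left side with $A$ gives an affine function $\ell_m$ on $\R^\Psi$. It is nonnegative on $\sE_\Psi$ by Proposition \ref{prop:compile} (a), and it vanishes at $B\gamma_m$. It takes the value $1$ somewhere on $\sE_\Psi$, by (b) and \eqref{eq:values} with $\eta=\delta_1$. So $B\gamma_m\notin\relint\sE_\Psi$.
\vspace{.2cm}

Suppose $m\in X$. Then $\varphi_{z^m}(x)<0$ for some $x$. At $z=z^m$, the third coordinate of \eqref{eq:values} is below $\kappa\,z^m\cdot z^m$ for $\eta=\varepsilon\delta_x$ with $\varepsilon>0$ small, and above it for $\eta=\delta_1$. Both values depend continuously on $z$. Moving $\eta$ along the segment between these two measures, we see that the points \eqref{eq:values} cover an open neighbourhood $W$ of $\gamma_m$. By (b), the open set $U\cap A^{-1}(W)$ lies in $\sE_\Psi$, and it contains $B\gamma_m$.
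\end{proof}

\begin{remark}\label{rem:ineq}
The function $\ell_m$ is defined for every $m\geq1$, and the proof shows that it is nonnegative on $\sE_\Psi$ iff $m\notin X$. Clearing denominators, we get the following by-product. No algorithm decides, for a continuous piecewise linear $q:[0,1]^2\to\R$ with integer coefficients, whether $\mathbb{E}\,q(X_1,X_2)\geq0$ for all independent, identically distributed $X_1,X_2$ with values in $[0,1]$.
\end{remark}

The difference between the relative interior and faithfulness also affects inference. For $\beta\in\sE_\Phi$ and an event $e$, the {\em upper probability} $\beta^*(e)$ is the maximum of $s(e)$ over the exchangeable extensions $s$ of $\beta$. A real number is {\em right-c.e.} if the rationals above it form a c.e.\ set. The next result parallels the characterization of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{HM}.

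\begin{cor}\label{cor:upper}
For every finite set $\Phi$ of events, rational $\beta\in\sE_\Phi$ and event $e$, the number $\beta^*(e)$ is right-c.e., and it is computable if $\beta\in\relint\sE_\Phi$. For the $\Phi,g,N$ of Theorem \ref{thm:main}, every right-c.e.\ real in $(0,1/N]$ equals $\beta^*(g)$ for some rational $\beta\in\sF_\Phi$.
\end{cor}
\begin{proof}
The first claim holds because \eqref{eq:ext} is $\Pi^0_1$. Let $\beta\in\relint\sE_\Phi$ and $e\notin\Phi$, and let $I$ be the interval of possible values of $s(e)$. If $I$ is a point, it is computable by the first claim for $e$ and for $1-e$. Otherwise a rational $q$ is interior to $I$ iff $(\beta,q)\in\relint\sE_{\Phi\cup\{e\}}$ \cite[Theorem 6.8]{Roc}. By Proposition \ref{prop:basic} (3) these rationals form a c.e.\ set, so $\beta^*(e)$ can also be approximated from below.

Finally, let $r\in(0,1]$ be right-c.e. The laws with mean at most $r$ form an effectively closed set, which has a member of full support. A rational book $\beta_\theta$ expressing it, as in Theorem \ref{thm:main}, lies in $\sF_\Phi$ and satisfies $\beta_\theta^*(g)=r/N$.
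\end{proof}

\section{Conclusion}

We have shown that, under exchangeability, bets on a fixed finite list of \luk\ events in two variables can prescribe any closed statistical model for one gradual quantity, up to a fixed dilution. The betting, geometrical and measure-theoretical forms of strict coherence, which agree for ordinary finite books, then give decision problems whose worst cases are complete for $\Pi^0_1$, $\Sigma^0_1$ and $\Pi^0_3$ respectively.

Our sets of events depend on Diophantine definitions of c.e.\ sets, and we have not estimated their size. It would be interesting to know how few events suffice for undecidability, and whether the weight $1/N$ in Theorem \ref{thm:main} can be replaced by a number arbitrarily close to $1$.

\end{document}
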